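# Distrust your data and find more communities: counting robust dominant sets in random networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the similarity matrix of a network is trusted only up to a Frobenius ball of radius $\rho$, robust dominant set clustering declares the supports of the strict local solutions of a Standard Quadratic Optimization Problem to be communities. We ask how many there are when the network is pure noise, that is, when it has $n$ vertices and i.i.d. bounded nonnegative edge weights of mean $\mu$ and variance $s^2>0$. Put $\kappa=(\rho+\mu)^2/(4s^2)$. We show that if $\kappa/\log n\to\infty$ and $\kappa/n\to0$, then with high probability the number of communities is
$$\exp\big((\tfrac12+o(1))\,\kappa\log(n/\kappa)\big).$$
Moreover, the largest community, and almost every community, has $(1+o(1))\kappa$ members. The estimates persist, with small constants in place of $o(1)$, when $\kappa$ is a small constant multiple of $n$. Hence the number of communities in such a network is far from monotone in the radius. It is at most quasi-polynomial for the nominal problem, exponential when $\rho$ is a small constant times $\sqrt n$, and equal to one when $\rho\ge(2+\varepsilon)s\sqrt n$.

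## 1 Introduction

Dominant set clustering [21] extracts communities from a network with similarity matrix $A$ by solving a *Standard Quadratic Optimization Problem (StQP)* locally: one maximizes $x^\top Ax$ over
$$\Delta^n:=\{x\in\mathbb R^n_+:e^\top x=1\}.$$
Here $e$ is the all-ones vector. We also write $E:=ee^\top$, $I$ for the identity matrix, $[1:n]:=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and the spectral norm.

Bomze, Kahr and Leitner [5] introduced the robust version of this problem. For symmetric perturbations in a Frobenius ball they proved [5, Thm. 5] that
$$\min_{\|U\|_F\le\rho}x^\top(A+U)x=x^\top Ax-\rho\|x\|^2, \tag{1}$$
so the robust problem is again an StQP. The same diagonal shift serves as a scale parameter in [20], and it arises from distributional models of uncertainty in [4].

In the experiments of [5], enlarging an ellipsoidal uncertainty set typically produced fewer and larger communities. This suggests that robustness removes accidental communities. We test that suggestion on networks in which every community is accidental.

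**Definition 1. (Robust communities of a random network).** Fix a bounded distribution on $\mathbb R_+$ with mean $\mu$ and variance $s^2>0$. Let $A$ be symmetric of order $n$, with zero diagonal and independent entries of this distribution above the diagonal. A *community* at radius $\rho\ge0$ is the support of a strict local maximizer of (1) over $\Delta^n$. We denote by $N(t)$ the number of communities with at most $t$ members, and put
$$r:=\frac{\rho+\mu}{s},\qquad \kappa:=\frac{r^2}{4},\qquad L:=\log\frac n\kappa .$$

**Remark 1.** The model includes uniform weights and Erdős–Rényi graphs with a fixed edge probability. Apart from ties, the communities are the dominant sets of $A+\rho(E-I)$; see [5, Sec. 5]. The corresponding maximizers are the evolutionarily stable states for the payoff matrix $A-\rho I$ [3].

Rigorous work on random StQPs has concentrated on the sparsity of local [18, 22] and global [7, 8] solutions, without a growing diagonal shift. Fried, Kessler and Shnerb [11] identify the stable states of an all-or-nothing competition model with maximal cliques and count $\exp(\Theta(\log^2n))$ of them. In a weak-competition limit of that model they find exponentially many [12]. Bhamidi, Dey and Nobel [1] count locally optimal submatrices of fixed size in a Gaussian matrix. In [1] and [11], roughly the square root of the number of candidates is locally optimal, as will be the case here.

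The closest earlier work is in statistical physics. For Gaussian weights and $\rho$ of order $\sqrt n$, problem (1) is the random replicator model of Diederich and Opper [9]. Spin-glass calculations for the related symmetric Lotka–Volterra model predict exponentially many stable states; see [2] and the discussion in [23]. The recent paper [19] records this as known at least for the average number, which in such models can far exceed the typical number [23]. We are not aware of an earlier rigorous determination of the typical number for (1) at growing radii.

**Contribution and outline.** Our main result, Theorem 11, shows that for $\log n\ll\kappa\ll n$ and every fixed $\alpha>0$, with high probability
$$\log N(\alpha\kappa)=\big(\tfrac12+o(1)\big)\min\{\alpha,1\}\,\kappa L. \tag{2}$$
Only the mean and the variance of the weights enter this formula.

The heuristic behind (2) is short. A set of $k$ vertices is internally stable only if $2\sqrt k\lesssim r$. To resist all outsiders, its standardized weights must average about $\sqrt{2L/k}$. This has probability about $e^{-kL/2}$, and there are about $e^{kL}$ sets. A proof must also handle maximizers that are far from uniform, and it must produce true local maximizers in a typical network.

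Section 2 bounds the size of communities. Sections 3 and 4 prove the upper and the lower bound in (2). Section 5 combines them and shows that robustness can create exponentially many communities.

### 1.1 Further notation and probabilistic tools

Put $W:=(A-\mu(E-I))/s$. Its entries above the diagonal are independent copies of a variable $\xi$ with $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $|\xi|\le b$, where $b\ge1$. On $\Delta^n$ the function (1) equals $\mu+sF(x)$, where
$$F(x):=x^\top Wx-r\|x\|^2 .$$
For $S\subseteq[1:n]$, let $W_S$ be the principal submatrix and $e_S$ the indicator vector. A strict local maximizer $x$ with support $S$ and value $v=F(x)$ satisfies
$$(Wx)_i=v+rx_i\quad(i\in S),\qquad (Wx)_j\le v\quad(j\notin S), \tag{3}$$
and $W_S-rI$ is negative definite on $e^\perp$. Hence the second largest eigenvalue of $W_S$ is below $r$. Also, $x$ is the unique maximizer of $F$ on the affine hull of its face, so $(x,v)$ is a function of $W_S$. We call $(x,v)$ the *data* of $S$, and regard $x$ as a point of $\Delta^{|S|}$ when convenient.

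For $y\in\Delta^k$ and a vector $\boldsymbol\xi$ of $k$ independent copies of $\xi$, put
$$H_y(w):=\mathbb P(y^\top\boldsymbol\xi>w).$$

Besides textbook inequalities we use four facts. In the first three, $X$ is a symmetric $k\times k$ matrix with zero diagonal and independent entries above it.

- **(F1)** If $\mathbb Ee^{tX_{ij}}\le e^{t^2a^2/2}$ for all $t,i,j$, then $\mathbb P(\|X\|>z)\le2\cdot9^ke^{-z^2/(16a^2)}$. This is the usual $\frac14$-net bound [25, Sec. 4.4]. For copies of $\xi$ one can take $a=b$.
- **(F2)** If the entries are copies of $\xi$, the spectrum of $X/\sqrt k$ obeys the semicircle law on $[-2,2]$, and $\mathbb E\|X\|=(2+o(1))\sqrt k$; see [14] together with (F3).
- **(F3)** A convex $a$-Lipschitz function of independent variables in $[-b,b]$ deviates from its mean by more than $z$ with probability at most $Ce^{-cz^2/a^2}$, where $C,c>0$ depend only on $b$ [24]. If $g$ is convex and $1$-Lipschitz, then $\operatorname{Tr}g(X)$ is a convex $\sqrt{2k}$-Lipschitz function of the entries above the diagonal [17].
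- **(F4)** Let events $\mathcal E_1,\dots,\mathcal E_k$ be determined by independent variables, each of which affects at most two of the events. Then $\mathbb P(\bigcap_i\mathcal E_i)\le\prod_i\mathbb P(\mathcal E_i)^{1/2}$ [10].

From Lemma 2 through Theorem 10 we work along an arbitrary sequence of instances with
$$\kappa/\log n\to\infty,\qquad L\to\infty. \tag{4}$$
An event holds *with overwhelming probability (w.o.p.)* if it fails with probability $e^{-\Omega(\kappa)}$. Implied constants may depend on the weight distribution and on parameters declared fixed. Inequalities are asserted for large $n$.

## 2 The radius bounds the size

**Theorem 1. *(Large sets are unstable).*** *For every $\varepsilon>0$ there is a constant $C$ such that the following holds for all large $n$ and all $\rho\ge0$. Put $k:=\lceil\max\{(1+\varepsilon)\kappa,\,C\log n\}\rceil$. With probability at least $1-e^{-k}$, every community has fewer than $k$ members.*

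*Proof.* Assume $k\le n$, and put $z:=2\sqrt{k/(1+\varepsilon)}\ge r$. For $|S|=k$ let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $W_S$, and let
$$\Phi:=\sum_i(\lambda_i-z)_+-\sum_i(\lambda_i-z-\sqrt k)_+ .$$
By (F2), $\mathbb E\Phi=\Omega(k^{3/2})$. If $\lambda_2\le r$, then $\Phi\le\sqrt k$. Applying (F3) to both sums gives $\mathbb P(\lambda_2\le r)\le e^{-\Omega(k^2)}$.

There are at most $n^k$ sets $S$. So for large $C$, with probability at least $1-e^{-k}$, all of them have $\lambda_2>r$. By interlacing the same holds for all larger sets, and none of these sets is a community. □

**Lemma 2. *(Invaders must be unlikely).*** *Put $p:=L^2e^{-L}$. W.o.p., every community $S$, with data $(x,v)$, satisfies*
$$\frac{\kappa}{100b^2L}\le|S|\le2\kappa,\qquad \|W_S\|\le15b\sqrt{|S|L},$$
$$H_x(v)\le p,\qquad 0<v\le b,\qquad \|x\|^2\le\|x\|_\infty\le b/r .$$

*Proof.* Theorem 1 gives $|S|\le2\kappa$, and there are at most $e^{3\kappa L}$ such sets. Fix one and condition on $W_S$, which determines its only possible data. The variables $(Wx)_j$, $j\notin S$, are then independent, and each exceeds $v$ with probability $H_x(v)$. If $H_x(v)>p$, then (3) has conditional probability at most $(1-p)^{n-2\kappa}\le e^{-\kappa L^2/2}$. A union bound gives $H_x(v)\le p$ for all communities.

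The centered variable $Y:=x^\top\boldsymbol\xi/\|x\|$ has $\mathbb EY^2=1$ and $\mathbb EY^4\le3b^2$. Hölder's inequality gives $\mathbb E|Y|\ge1/(\sqrt3\,b)$, and therefore
$$H_x(0)\ge(\mathbb EY_+)^2\ge1/(12b^2)>p .$$
Thus $v>0$. Now (3) yields $v+rx_i\le b$ for $i\in S$, which proves the bounds on $v$ and $x$. From $x^\top Wx=v+r\|x\|^2$ we also get $\|W_S\|>r$.

Put $k_0:=\lfloor\kappa/(100b^2L)\rfloor$. For $k_0\le k\le2\kappa$ we have $L\le\log(en/k)\le2L$. By (F1), all sets $T$ of size $k$ satisfy
$$\|W_T\|\le10b\sqrt{k\log(en/k)}\le15b\sqrt{kL},$$
except with probability $e^{-2kL}$. So w.o.p. this holds for all these $k$. For $k=k_0$ the bound is below $r$, so no set of at most $k_0$ vertices is a community. □

## 3 Every weight lies in two rows

By Lemma 2, each member of a community passes a test that a random vertex passes with probability about $e^{-L}$. The tests of different members are dependent, but each weight enters only two of them, so (F4) applies. We must first discretize the data, and this requires that slightly relaxing the test does not make it much easier.

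**Lemma 3. *(The test can be relaxed).*** *Fix $\alpha_0>0$. There are deterministic numbers $\beta$ and $0<\tau\le1/r$, with $\log(1/(r\tau))=o(L)$, such that:*

*(a) w.o.p., every community with at least $\alpha_0\kappa$ members has value $v\le\beta$;*

*(b) uniformly over $k\le2\kappa$, $y\in\Delta^k$ with $\|y\|_\infty\le b/r$, and $w\le\beta$ with $H_y(w)\le p$, we have*
$$H_y(w-\tau)\le e^{-(1-o(1))L}.$$

*Proof.* Splitting the sequence of instances in two, we may treat the following cases separately. In both, put $\mathcal E:=\{w-\tau<y^\top\boldsymbol\xi\le w\}$. For (b) it suffices to bound $\mathbb P(\mathcal E)$.

*Case 1: $r\ge\log^2n$.* Take $\beta:=1/(2b)$ and $\tau:=1/r$. By (3) and Lemma 2,
$$v\sqrt{|S|}\le\|W_Sx\|\le15b\sqrt{|S|L}\,\sqrt{b/r}.$$
Since $L\le\log n$, this gives $v=o(1)$ and proves (a).

For (b), let $a$ be a large constant and $\pi:=a/r$. Form $\boldsymbol\xi'$ by replacing each coordinate of $\boldsymbol\xi$, independently with probability $\pi$, by a fresh sample. The fresh samples have density $1+\xi/b$ with respect to the law of $\xi$, and hence mean $1/b$.

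Conditionally on any $\boldsymbol\xi\in\mathcal E$, the variable $y^\top\boldsymbol\xi'$ has mean at least $w+(a/(2b)-1)/r$. Its variance is at most $4b^2\pi\|y\|^2\le4b^3a/r^2$. For large $a$, Chebyshev's inequality shows that it exceeds $w$ with probability at least $\frac12$.

The law of $\boldsymbol\xi'$ has density $\Lambda=\prod_i(1+\pi\xi_i/b)$ with respect to that of $\boldsymbol\xi$. Since $k\le r^2/2$, we have $\mathbb E\Lambda^q\le e^{kq^2\pi^2/2}\le e^{q^2a^2/4}$ for $q\geq1$. Hölder's inequality with $q=\sqrt L$ gives
$$\mathbb P(\mathcal E)\le2\,\mathbb P(y^\top\boldsymbol\xi'>w)\le2e^{qa^2/4}p^{1-1/q}=e^{-(1-o(1))L}.$$

*Case 2: $r<\log^2n$.* Now $L\sim\log n$ and $\log r=O(\log L)$. Let $b^*:=\operatorname{ess\,sup}\xi>0$ and $b_h:=\inf\{z:\mathbb P(\xi>z)\le e^{-h}\}$. Then
$$\mathbb P(\xi>b_h)\le e^{-h}\le\mathbb P(\xi\ge b_h),$$
and $b_h$ increases to $b^*$ as $h\to\infty$. Choose $g\to\infty$ so slowly that $g\le\sqrt L$ and $g\,(b^*-b_{\sqrt L})^2\to0$. Put
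$$h:=L/g,\qquad \beta:=b_h-1/r,\qquad\tau:=1/r^3 .$$

Let $\alpha_0\kappa\le k\le2\kappa$. A given $k$-set contains $4gk$ or more pairs with $W_{ij}>b_h$ with probability at most $(k^2e^{-h})^{4gk}\le e^{-2kL}$. So w.o.p. no such set does. For each of these sets, the matrix with entries $(W_{ij}-b_h)_+$ then has squared Frobenius norm at most $8gk(b^*-b_h)^2=o(r^2)$. For a community of size $k$ this gives
$$v+r\|x\|^2=x^\top Wx\le b_h+o(r)\|x\|^2 .$$
Since $\|x\|^2\ge1/k\ge2/r^2$, we obtain (a).

For (b), on $\mathcal E$ we have $\sum_iy_i(b_h-\xi_i)\ge1/r$. Hence some $i$ satisfies $y_i(b_h-\xi_i)\ge\tau$. Let $\mathcal E^i$ be the part of $\mathcal E$ on which this holds for a given $i$. If $\boldsymbol\xi\in\mathcal E^i$ and we replace $\xi_i$ by an independent copy that happens to be at least $b_h$, the weighted sum exceeds $w$. Thus $e^{-h}\mathbb P(\mathcal E^i)\le H_y(w)$, and $\mathbb P(\mathcal E)\le ke^hp=e^{-(1-o(1))L}$. □

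**Theorem 4. *(At most the square root).*** *Assume (4) and fix $\alpha\in(0,2]$. W.o.p., $\log N(\alpha\kappa)\le(\frac12+o(1))\alpha\kappa L$.*

*Proof.* There are only $e^{(1/3+o(1))\alpha\kappa L}$ sets of size below $\alpha\kappa/3$. So let $\alpha\kappa/3\le k\le\alpha\kappa$, and apply Lemma 3 with $\alpha_0=\alpha/3$. W.o.p., the data of each community of size $k$ lie in the deterministic set
$$\mathcal A:=\{(y,w)\in\Delta^k\times[0,b]:\ \|y\|_\infty\le b/r,\ w\le\beta,\ H_y(w)\le p\}.$$

Take a grid of mesh $\tau/(L\sqrt k)$ in the coordinates of $y$ and of mesh $\tau/2$ in $w$. Form $\mathcal N$ by choosing one point of $\mathcal A$ in each cell that meets $\mathcal A$. The rounded-down coordinates of $y$, in units of the mesh, are nonnegative integers with sum at most $L\sqrt k/\tau$. Hence
$$|\mathcal N|\le\Big(1+\frac{2b}\tau\Big)\Big(e+\frac{eL}{\tau\sqrt k}\Big)^k=e^{o(kL)} .$$

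Let $S$ be a community of size $k$ with data $(x,v)$, and let $(y,w)\in\mathcal N$ lie in the same cell. By (3), all coordinates of $(W_S-bI)x$ exceed $v$. By Lemma 2 and $\|x-y\|\le\tau/L$,
$$\|(W_S-bI)(x-y)\|^2=O(k\tau^2/L).$$
So all but $O(k/L)$ indices $i\in S$ satisfy
$$\mathcal E_i:\qquad \big((W_S-bI)y\big)_i>w-\tau .$$

Now fix an arbitrary $k$-set $S$, a point $(y,w)\in\mathcal N$, and a subset $J\subseteq S$ of size $k-O(k/L)$. Replacing the diagonal entry $-b$ by an independent copy of $\xi$ can only increase the left side of $\mathcal E_i$. Therefore $\mathbb P(\mathcal E_i)\le H_y(w-\tau)$. Lemma 3(b) and (F4) give
$$\mathbb P\Big(\bigcap_{i\in J}\mathcal E_i\Big)\le e^{-(1/2-o(1))kL}.$$
There are at most $\binom nk|\mathcal N|2^k=e^{(1+o(1))kL}$ choices of $S$, $(y,w)$ and $J$. By Markov's inequality, except with probability $e^{-\kappa}$, the intersection occurs for at most $e^{(1/2+o(1))kL}$ of them. All estimates are uniform in $k$, and summing over $k$ completes the proof. □

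## 4 Noise supplies enough communities

We do not prescribe the support of a maximizer exactly. Instead we find many sets that trap a maximizer nearby.

Fix $\alpha\in(0,1]$ and $\varepsilon\in(0,\frac1{100})$. Let $c_1\in(0,1]$ be such that the bound in (F3), for $a=\sqrt2$, is at most $Ce^{-c_1z^2}$. Define the constants
$$\eta:=\frac{c_1\varepsilon^2}3,\qquad\gamma:=\frac{\varepsilon\sqrt\eta}7,\qquad\delta:=\frac{\varepsilon\gamma}{40},\qquad\pi:=\frac{\delta^2}{27},$$
and the quantities
$$k:=\lfloor(1-3\varepsilon)\alpha\kappa\rfloor,\quad \ell:=\lfloor\eta k/L\rfloor,\quad\omega:=\sqrt{L/k},\quad m:=(1+3\varepsilon)\sqrt2\,\omega,\quad\theta:=(1+\varepsilon)\sqrt2\,\omega .$$
Then $(2+3\varepsilon)\sqrt k\le r=O(\sqrt k)$. By (4), $\omega\to0$, $\omega\sqrt k\to\infty$, $\ell\to\infty$ and $\omega\sqrt\ell\to\sqrt\eta$.

### 4.1 Traps

**Definition 2. (Traps).** Let $(1-\varepsilon)k\le|S|\le k$, and put $u:=e_S/|S|$ and $B:=W-m\,e_Se_S^\top$. The set $S$ is a *trap* if

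(i) $\|B_{S\cup R}\|\le(2+2\varepsilon)\sqrt k$ for every $R$ disjoint from $S$ with $|R|\le2\ell$;

(ii) $\sum_{i\in S}(Bu)_i^2\le9\delta^2$;

(iii) $\sum_{j\notin S}\big((Bu)_j-\theta\big)_+^2\le\delta^2$.

**Lemma 5. *(Traps catch communities).*** *For large $n$, every trap differs from some community in at most $\varepsilon k$ vertices.*

*Proof.* For $y\in\Delta^n$ put
$$h:=y-u,\qquad t:=\sum_{j\notin S}y_j,\qquad d(y):=\|h\|+t/\sqrt\ell .$$
We use the block decomposition familiar from sparse recovery [6]. Order the vertices outside $S$ by decreasing $y_j$ and cut them into blocks $R_0,R_1,\dots$ of size $\ell$, the last possibly shorter. Let $h^0$ be the restriction of $h$ to $S\cup R_0$, and let $h^i$ be its restriction to $R_i$ for $i\ge1$.

For $i\ge1$ we have $\|h^i\|\le\ell^{-1/2}\sum_{j\in R_{i-1}}y_j$, so $\sum_{i\ge0}\|h^i\|\le d(y)$. Applying (i) to pairs of blocks gives, for every $R$ disjoint from $S$ with $|R|=\ell$,
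$$h^\top Bh\le(2+2\varepsilon)\sqrt k\,d(y)^2,\qquad\|(Bh)_R\|\le3\sqrt k\,d(y). \tag{5}$$

Let $\mathcal K:=\{y\in\Delta^n:d(y)\le\gamma/\sqrt k\}$. On $\mathcal K$ we have $t=o(1)$. Since $d(y)^2\le\|h\|^2+2d(y)t/\sqrt\ell$, inequality (5) gives
$$h^\top(B-rI)h\le-\varepsilon\sqrt k\|h\|^2+6\gamma t/\sqrt\ell\le-\varepsilon\sqrt k\|h\|^2+\varepsilon\omega t .$$
By (ii), (iii) and $h_j\ge0$ for $j\notin S$, we also have $h^\top Bu\le\theta t+4\delta\|h\|$. Using $m-\theta=2\sqrt2\,\varepsilon\omega$ and $r/|S|=o(\omega)$, we obtain on $\mathcal K$
$$\begin{aligned}F(y)-F(u)&=2h^\top Bu+h^\top(B-rI)h-m(2t-t^2)+2rt/|S|\\&\le8\delta\|h\|-\varepsilon\sqrt k\|h\|^2-\varepsilon\omega t .\end{aligned}$$

Suppose $d(y)=\gamma/\sqrt k$. The positive term is at most $\varepsilon\gamma^2/(5\sqrt k)$. One of $\|h\|$ and $t/\sqrt\ell$ is at least $\gamma/(2\sqrt k)$, and $\omega\sqrt\ell\ge\gamma$. So the negative terms total at least $\varepsilon\gamma^2/(4\sqrt k)$, and $F(y)<F(u)$.

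Hence a maximizer $x$ of $F$ over the compact set $\mathcal K$ has $d(x)<\gamma/\sqrt k$, and it is a local maximizer over $\Delta^n$. Its value satisfies
$$v\ge F(u)\ge m-3\delta\|u\|-r/|S|\ge\theta+2\varepsilon\omega .$$

It remains to prove strictness and to locate the support. Put $R^*:=\{j\notin S:(Wx)_j\ge v\}$, and note that $W$ and $B$ have the same rows outside $S$. If $R^*$ contained a set of size $\ell$, then (iii) and (5) would give $2\varepsilon\omega\sqrt\ell\le\delta+3\gamma\le\frac47\varepsilon\sqrt\eta$. This contradicts $\omega\sqrt\ell\to\sqrt\eta$, so $|R^*|<\ell$.

By the first-order conditions, $x$ is supported in $S\cup R^*$, and $(Wx)_j<v$ outside this set. Every $z\ne0$ supported in $S\cup R^*$ with $e^\top z=0$ satisfies
$$z^\top(W-rI)z=m(e_{R^*}^\top z)^2+z^\top(B-rI)z\le(m\ell-\varepsilon\sqrt k)\|z\|^2<0,$$
because $m\ell=O(\sqrt{k/L})$. The second-order sufficient condition therefore holds, and $x$ is strict.

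Finally, at most $|S|^2\|x-u\|^2\le\gamma^2k$ coordinates of $x$ in $S$ vanish. So the support of $x$ differs from $S$ in at most $\gamma^2k+\ell\le\varepsilon k$ vertices. □

### 4.2 Nearly regular blocks

Let $\psi(\varphi):=\log\mathbb Ee^{\varphi\xi}$. For small $|a|$, let $\nu_a$ be the law with density $e^{\varphi\xi-\psi(\varphi)}$ relative to the law of $\xi$, where $\varphi=\varphi(a)=a+O(a^2)$ is chosen to make the mean equal to $a$. Since $\psi''\le b^2$ and $\varphi'(0)=1$, for small $|a|,|a'|$ we have
$$\int(d\nu_{a'}/d\nu_a)^2\,d\nu_a\le e^{2b^2(a-a')^2}. \tag{6}$$
Let $\mathbb P_a$ be the law of a symmetric matrix with zero diagonal and independent $\nu_a$-distributed entries above it.

For a symmetric $k\times k$ matrix $X$, form $X^+$ by appending $2\ell$ rows and columns symmetrically, with fresh copies of $\xi$ off the diagonal and zeros on it. Put $\Psi(X):=\mathbb E\|X^+\|$, the expectation being over the new entries. Then $\Psi(X)\ge\|X\|$, and $\Psi$ is $1$-Lipschitz for the spectral norm.

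Let $\mathcal G$ be the set of symmetric $k\times k$ matrices $Y$, with zero diagonal and entries in $[-b,b]$, such that
$$\Psi(Y-mE)\le(2+\varepsilon)\sqrt k,\qquad\|(Y-mE)e\|\le\delta k .$$

**Lemma 6. *(Good blocks are almost always traps).*** *Fix $S$ with $(1-3\pi)k\le|S|\le k$, and condition on $W_S$ being a given principal submatrix of some $Y\in\mathcal G$. Then $S$ fails to be a trap with probability $e^{-\Omega(k)}$, uniformly in $S$ and $W_S$.*

*Proof.* For (i), let $|R|=2\ell$. The matrix $B_{S\cup R}$ is distributed as a principal submatrix of $(Y-mE)^+$. By (F3), its norm exceeds $(2+2\varepsilon)\sqrt k$ with probability at most $Ce^{-3\eta k}$. There are at most $e^{(2+o(1))\eta k}$ sets $R$. Smaller sets $R$ give principal submatrices of these.

Condition (ii) holds deterministically, because $\|B_Se\|\le\delta k+3\sqrt k\sqrt{3\pi k}=2\delta k$.

For (iii), the variables $X_j:=\sqrt{|S|}\,(Bu)_j$, $j\notin S$, are independent and satisfy $\mathbb Ee^{X_j^2/(4b^2)}\le\sqrt2$. Put $z:=\theta\sqrt{|S|}$. Since $\theta\to0$ and $3\pi\le\varepsilon^2/2$, Bernstein's inequality gives $\mathbb P(X_j>z)\le e^{-(1+2\varepsilon)L}$. By Hölder's inequality, for a small constant $a>0$,
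$$\mathbb Ee^{a(X_j-z)_+^2}\le1+\mathbb E\big[e^{aX_j^2};X_j>z\big]\le1+2e^{-(1+\varepsilon)L}.$$
As $ne^{-(1+\varepsilon)L}=o(k)$, condition (iii) fails with probability at most $e^{o(k)-a\delta^2|S|}$. □

The second condition in $\mathcal G$ is exponentially unlikely under $\mathbb P_m$, so it cannot be combined with the first by a union bound. We use a change of measure instead.

**Lemma 7. *(Good blocks are not too rare).*** *There is a constant $C$ with $\mathbb P_m(\mathcal G)\ge e^{-Ck}$.*

*Proof.* Let $X$ have law $\mathbb P_0$. By (F2) and $\ell=o(k)$, we have $\mathbb E\Psi(X)=(2+o(1))\sqrt k$. By the inequalities of Markov and Hoeffding, the event
$$\Psi(X)\le(2+\varepsilon/4)\sqrt k,\qquad\|Xe\|_\infty\le k^{2/3}$$
has probability at least $\varepsilon/10$. On this event $\|Xe\|\le3k$. The vectors $Xe$ that occur there therefore contain a $(\delta k/8)$-net of size at most $(1+48/\delta)^k$. So there is a deterministic $z$, with $\|z\|\le3k$ and $\|z\|_\infty\le k^{2/3}$, such that
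$$\Psi(X)\le(2+\varepsilon/4)\sqrt k\quad\text{and}\quad\|Xe-z\|\le\delta k/8 \tag{7}$$
hold with probability $e^{-O(k)}$.

Put $\Pi:=I-E/k$ and
$$D(y):=-\frac{ye^\top+ey^\top}{k}+\frac{e^\top y}{k^2}E .$$
Then $\Pi X\Pi=X+D(Xe)$ and $\|D(y)\|_F\le3\|y\|/\sqrt k$. The matrix $D:=D(z)$ has $\|D\|_F\le9\sqrt k$, and its entries are at most $3k^{-1/3}$ in absolute value.

Let $Y$ be symmetric with zero diagonal and independent entries $Y_{ij}\sim\nu_{m+D_{ij}}$ for $i<j$. Couple it with $X$, independently for each entry, so that $\mathbb P(Y_{ij}\ne X_{ij})=o(1)$ uniformly. Each variable $\zeta=Y_{ij}-X_{ij}-m-D_{ij}$ is centered, is bounded by $3b$, and has variance $o(1)$. For any $t_0>0$,
$$\mathbb Ee^{t\zeta}\le1+\tfrac12t^2e^{3bt_0}\operatorname{Var}\zeta\quad(|t|\le t_0),\qquad \mathbb Ee^{t\zeta}\le e^{3bt^2/t_0}\quad(|t|>t_0).$$
Letting $t_0\to\infty$ slowly, we can apply (F1) with $a=o(1)$. The matrix of these variables thus has norm at most $\delta\sqrt k/8$, except with a probability smaller than $e^{-C'k}$ for every constant $C'$.

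Combining this with (7), with probability $e^{-O(k)}$ we have both (7) and
$$\|Y-mE-\Pi X\Pi\|\le\delta\sqrt k/2+o(1), \tag{8}$$
where $o(1)$ accounts for the diagonal. Since $\Pi e=0$, (8) implies $\|(Y-mE)e\|\le\delta k$.

Next, conjugate $X^+$ by the projection $\Pi\oplus I$. The result differs from $(\Pi X\Pi)^+$ by a matrix of norm $\|V^\top e\|/\sqrt k$, where $V$ is the appended $k\times2\ell$ block. Hence $\Psi(\Pi X\Pi)\le\Psi(X)+\sqrt{2\ell}$. Together with (7) and (8), this gives $Y\in\mathcal G$.

By (6), the density of $Y$ with respect to $\mathbb P_m$ has second moment at most $e^{b^2\|D\|_F^2}\le e^{81b^2k}$. The Cauchy–Schwarz inequality yields
$$\mathbb P_m(\mathcal G)\ge\mathbb P(Y\in\mathcal G)^2e^{-81b^2k}=e^{-O(k)}.\qquad\square$$

The next step uses the density-restoring idea from communication complexity [15, 16].

**Lemma 8. *(Spreading the good blocks).*** *There are a set $K\subseteq[1:k]$ with $|K|=k-o(k)$ and a random matrix $Y$ indexed by $K$ with the following properties. For each $J\subseteq K$, the submatrix $Y_J$ has a density $f_J$ with respect to $\mathbb P_0$. This density vanishes except on principal submatrices of members of $\mathcal G$, and*
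$$f_J\le2e^{(1/2+5\varepsilon)L|J|}. \tag{9}$$

*Proof.* Consider pairs $(J,y)$, where $J\subseteq[1:k]$ and $y$ assigns values in $[-b,b]$ to all off-diagonal entries with an index in $J$. Let $\mathbb P_m(\mathcal G\mid y)$ be the probability of $\mathcal G$ over the remaining entries. Choose $(J_0,y_0)$ attaining at least half the supremum of
$$e^{-\varepsilon L|J|}\,\mathbb P_m(\mathcal G\mid y).$$
Comparison with $J=\emptyset$ and Lemma 7 give $|J_0|=O(k/L)$.

Put $K:=[1:k]\setminus J_0$. Let $\mathcal G'$ be the section of $\mathcal G$ at $y_0$, and let $Y$ have law $\mathbb P_m(\,\cdot\mid\mathcal G')$. Then
$$f_J(y)=\frac{d\mathbb P_m}{d\mathbb P_0}(y)\cdot\frac{\mathbb P_m(\mathcal G'\mid Y_J=y)}{\mathbb P_m(\mathcal G')}.$$
The numerator of the second factor is an average of numbers $\mathbb P_m(\mathcal G\mid y')$ over assignments $y'$ for $J_0\cup J$. By the choice of $(J_0,y_0)$, the second factor is at most $2e^{\varepsilon L|J|}$.

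That factor vanishes unless $y$ is a principal submatrix of a member of $\mathcal G$. In that case $e^\top ye\le m|J|^2+3\sqrt k\,|J|$. With $\varphi=\varphi(m)$, the logarithm of the first factor is then
$$\frac\varphi2e^\top ye-\binom{|J|}2\psi(\varphi)\le|J|\Big((1+o(1))\frac{km^2}4+O(\sqrt L)\Big)\le\big(\tfrac12+4\varepsilon\big)L|J|.\qquad\square$$

### 4.3 From the average to the typical network

Choose disjoint sets $V_i\subseteq[1:n]$, $i\in K$, each of size $\lfloor n/k\rfloor\ge e^L$. Draw a set $S$ as follows: independently for each $i$, skip $V_i$ with probability $\pi$, and otherwise pick one uniform vertex of $V_i$. Let $w(S)$ be the probability of drawing $S$, and let $J(S)$ be the set of indices not skipped. Identify $S$ with $J(S)$ and define
$$Z:=\sum_Sw(S)\,f_{J(S)}(W_S).$$
Then $\mathbb EZ=1$. As in Frieze's method [13], we combine a weak second moment bound with concentration. The option of skipping is what makes $\log Z$ concentrate.

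**Lemma 9. *(The weighted count is typically large).*** *For every fixed $a>0$, w.o.p. $Z\ge e^{-ak}$.*

*Proof.* Let $S,S'$ be two sets as above and put $J:=J(S\cap S')$. Given $W_{S\cap S'}$, the variables $f_{J(S)}(W_S)$ and $f_{J(S')}(W_{S'})$ are independent, and each has conditional mean $f_J(W_{S\cap S'})$. So their product has expectation $\int f_J^2\,d\mathbb P_0\le\sup f_J$.

For two independent draws, each $i$ belongs to $J$ independently with probability at most $e^{-L}$. By (9),
$$\mathbb EZ^2\le2\big(1+e^{-(1/2-5\varepsilon)L}\big)^k=e^{o(k)} .$$
The Paley–Zygmund inequality gives
$$\mathbb P(Z\ge\tfrac12)\ge e^{-o(k)}. \tag{10}$$

Let $Z_i$ be the expectation of $Z$ over the entries with an index in $V_i$. The $f_J$ are marginals of one distribution, so
$$Z_i=\frac1\pi\sum_{S\cap V_i=\emptyset}w(S)f_{J(S)}(W_S),$$
which is positive because of the term $S=\emptyset$. Hence $U_i:=\log(Z/(\pi Z_i))\ge0$. Moreover, the expectation of $e^{U_i}$ over the entries with an index in $V_i$ equals $1/\pi$.

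Relabel $K$ as $[1:|K|]$, and let $\mathcal F_i$ be generated by the entries inside $V_1\cup\dots\cup V_i$. The variable $Z_i$ does not depend on the entries revealed at step $i$. So the Doob martingale of $\log Z$ has differences
$$M_i=\mathbb E[U_i\mid\mathcal F_i]-\mathbb E[U_i\mid\mathcal F_{i-1}].$$
Both terms are nonnegative, and Jensen's inequality gives $\mathbb E[e^{|M_i|}\mid\mathcal F_{i-1}]\le\pi^{-2}$. For $|t|\le1$ we have $e^{tM}\le1+tM+t^2e^{|M|}$, and so $\mathbb E[e^{tM_i}\mid\mathcal F_{i-1}]\le e^{t^2/\pi^2}$. Consequently, for $0<a'\le1$,
$$\mathbb P\big(|\log Z-\mathbb E\log Z|>a'k\big)\le2e^{-a'^2\pi^2k/4}. \tag{11}$$
Comparing (10) with (11) shows that $\mathbb E\log Z\ge-o(k)$. Applying (11) once more proves the claim. □

**Theorem 10. *(At least the square root).*** *Assume (4) and fix $\alpha\in(0,1]$ and $\varepsilon\in(0,\frac1{100})$. W.o.p., $\log N(\alpha\kappa)\ge(\frac12-10\varepsilon)\alpha\kappa L$.*

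*Proof.* Let $Z'$ be the part of $Z$ contributed by sets that are not traps. By Chernoff's bound, the sets with $|S|<(1-3\pi)k$ have total weight at most $e^{-\pi k/3}$. For every other $S$, Lemma 6 applies whenever $f_{J(S)}(W_S)>0$. Hence $\mathbb EZ'\le e^{-3ak}$ for some constant $a\in(0,\frac12)$. By Markov's inequality and Lemma 9, w.o.p.
$$Z-Z'\ge e^{-ak}-e^{-2ak}\ge e^{-k}.$$

By (9) and $w(S)\le e^{-L|S|}$, one trap contributes at most $2e^{-(1/2-5\varepsilon)(1-\varepsilon)kL}$ to $Z$. So there are at least $e^{(1/2-6\varepsilon)kL}$ traps.

By Lemma 5, each trap differs in at most $\varepsilon k$ vertices from a community, and this community has at most $(1+\varepsilon)k\le\alpha\kappa$ members. A given community is that close to at most $(en/(\varepsilon k))^{\varepsilon k}\le e^{2\varepsilon kL}$ sets. Therefore
$$\log N(\alpha\kappa)\ge(\tfrac12-8\varepsilon)kL\ge(\tfrac12-10\varepsilon)\alpha\kappa L.\qquad\square$$

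## 5 Distrust your data and find more communities

We now drop assumption (4) and state the result in a form that also covers radii of order $\sqrt n$.

**Theorem 11. *(Square-root law for robust communities).*** *In the model of Definition 1, let $\varepsilon\in(0,\frac14)$. There is $c>0$, depending only on $\varepsilon$ and the weight distribution, with the following property. If $n\ge2$ and*
$$c^{-1}\log n\le\kappa\le cn,$$
*then with probability at least $1-1/n$:*

*(a) every community has between $\kappa/(100b^2L)$ and $(1+\varepsilon)\kappa$ members;*

*(b) for all $t\ge\varepsilon\kappa$,*
$$\frac{1-\varepsilon}2\min\{t,\kappa\}\,L\ \le\ \log N(t)\ \le\ \frac{1+\varepsilon}2\min\{t,\kappa\}\,L;$$

*(c) all but a fraction $e^{-\varepsilon\kappa L/2}$ of the communities have more than $(1-3\varepsilon)\kappa$ members.*

*Proof.* If no such $c$ existed, there would be a sequence of instances satisfying (4) along which the failure probability exceeds $1/n$. Under (4) we have $e^{-\Omega(\kappa)}=o(1/n)$. So it suffices to prove that (a)–(c) hold w.o.p. under (4).

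Part (a) follows from Theorem 1 and Lemma 2.

For each fixed $\alpha\in(0,1]$, Theorems 4 and 10 determine $\log N(\alpha\kappa)$ up to any prescribed relative error. Apply them on a sufficiently fine finite grid in $[\varepsilon,1]$. Since $N$ is monotone, (b) follows for $t\le\kappa$. For $t>\kappa$, Theorem 1 gives $N(\kappa)\le N(t)\le N((1+\varepsilon/2)\kappa)$, and Theorem 4 bounds the last term.

Part (c) follows from (b) with $t=(1-3\varepsilon)\kappa$ and $t=n$. □

**Corollary 1. *(Few, then exponentially many, then one).*** *In the model of Definition 1, fix a sufficiently small $a>0$ and any $a'>2$. With probability tending to one, the same network has*

*(i) at most $e^{O(\log^2n)}$ communities at radius $\rho=0$;*

*(ii) at least $\exp\big(\frac15a^2\log(1/a)\,n\big)$ communities at radius $\rho=as\sqrt n$, none of which is a community at radius $0$;*

*(iii) exactly one community at every radius $\rho\ge a's\sqrt n$.*

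*Proof.* By Theorem 1, the communities at radius $0$ have $O(\log n)$ members, which gives (i).

In (ii) we have $\kappa\ge a^2n/4$, $\kappa\sim a^2n/4$ and $L\ge2\log(1/a)$. Theorem 11 with $\varepsilon=\frac1{10}$ gives the count. It also shows that all these communities have $\Omega(n)$ members.

In (iii), (F2) and (F3) give $\|W\|<r$. Then $F$ is strictly concave and has exactly one local maximizer, which is strict. □

**Remark 2.** The range of $\kappa$ in Theorem 11 is the right one up to constant factors. At the upper end there is a single community, by Corollary 1(iii). For the lower end, take an Erdős–Rényi graph with edge probability $\frac12$. With high probability, every set of at most $\frac12\log_2n$ vertices has a common neighbor, and this neighbor violates (3). So (a) and (b) fail for this distribution when $\kappa\le\frac14\log_2n$.

**Remark 3.** Box uncertainty behaves differently. By [5, Cor. 1], it leads to the nominal problem for the matrix of entrywise lower bounds. If that matrix follows Definition 1, then Corollary 1(i) applies to it, and the number of robust communities remains at most quasi-polynomial.

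**Remark 4.** Corollary 1 does not conflict with the experiments of [5]. Those concern sparse structured networks of moderate order, and they count the solutions found by a multi-start method. Our results count all strict local solutions. They are asymptotic, and we have not estimated the constant $c$.

## 6 Conclusions

For networks with i.i.d. bounded weights and radii with $\log n\ll\kappa\ll n$, we have determined the leading term of the logarithm of the number of robust communities under ball uncertainty, together with their largest and their typical size. Of the two trends observed in [5], one becomes a theorem in this model: communities grow, to a size of about $(\rho+\mu)^2/(4s^2)$. The other is reversed throughout this range, where the number of communities is, on the logarithmic scale, the square root of $\binom{n}{\lfloor\kappa\rfloor}$. Being a robust dominant set is therefore no evidence, by itself, of structure in the data.

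We have not determined the exponential growth rate when $\rho/\sqrt n$ is a constant that is not small. Nor have we addressed which of these communities a local method reaches from a random starting point.
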